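# The Price of Monotonicity in Frame-skipping

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with frame-skip $d$ senses state once every $d$ time steps and repeats its action in between. One might expect a smaller $d$ always to permit better control, yet lowering $d$ from $5$ to $4$ can reduce the optimal value. We ask whether randomising the skip can remove this anomaly on every task, and how much randomness is needed.

First we determine when one distribution of skips is at least as good as another on every MDP. Then we consider families of distributions, one for each mean skip $m$, along which the optimal value of every MDP is monotone. We identify a unique such family that minimises the variance of the skip $\tau$ for every $m$. Its "overhead" $\mathbb{E}[\tau^2]/m^2$ tends to $2e^{-\gamma_{\mathrm E}} \approx 1.123$, where $\gamma_{\mathrm E}$ is Euler's constant. For large $m$, the overhead is the factor by which randomisation inflates the first-order loss from action-repetition on slowly changing tasks. In this sense monotonicity costs about 12%, whereas the familiar "sticky actions" pay 100% for it. If successive skips may be dependent, the optimal overhead is $1/(2\ln^2 2) \approx 1.041$.

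## 1 Introduction

Agents for sequential decision making often act on a coarser clock than their environment. Under *frame-skipping*, an agent senses state, picks an action, and holds it for $d$ time steps. The practice is standard on Atari games [2], where the choice of $d$ strongly affects performance [3]. Kalyanakrishnan *et al.* [1] describe this choice as a trade-off. A larger $d$ shortens the horizon faced by a learner, but also creates a deficit in the best attainable value, which they bound using the task's "price of inertia".

In their grid world, the deficit grows steadily with $d$. It need not do so in general. Consider a vehicle that must turn exactly five cells from its starting point. It can do so with $d = 5$, but not with $d = 4$. Hence a faster sensor can make an optimal agent worse, and failure at one frame-skip does not rule out success at the next larger one. Since the anomaly comes from the rigidity of the clock, it is natural to draw each skip at random. *How little randomness suffices to ensure that sensing more often never hurts, whatever the task?*

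In this paper, we answer this question exactly. After reviewing related work (Section 2), we formalise random frame-skipping in Section 3. In Section 4, we give a necessary and sufficient condition for one distribution of skips to be at least as good as another on all MDPs. When the condition fails, some deterministic task is solved almost always with the second distribution and almost never with the first. Section 5 contains our main result. We relate the variability of the skip to the price of inertia, characterise all monotone families of distributions, and find the least variable one. For large skips, its standard deviation is about 35% of its mean. In Section 6, we show that the same price applies if monotonicity is demanded only for integer means, and we obtain the exact price when skips may be dependent. Section 7 concludes.

## 2 Literature Survey

Analyses of action-repetition mostly compare a fixed frame-skip with fully closed-loop control. Kalyanakrishnan *et al.* [1] bound the difference using the price of inertia, and Metelli *et al.* [4] do so under Lipschitz assumptions. Zhong and Ouyang [5] find the exact first-order loss from holding actions over short, equal intervals in a jump process. Our Proposition 4 is a discrete-time counterpart of their expansion, for random intervals. Between two different frame-skips, the only task-independent comparison we know of is that $d$ is at least as good as its multiples (see, for example, [6]).

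Random skips are already in use for other purposes. Machado *et al.* [7] discuss two ways of making Atari games stochastic: drawing the skip from a small range, and *sticky actions*, under which the times between effective decisions are geometric. Dabney *et al.* [8] use random durations for exploration. To our knowledge, the problem of choosing the distribution so that value is monotone has not been posed.

The idea of ordering two resources by their worth in *all* decision problems is due to Blackwell [9]. Pedersen *et al.* [10] study a "faster-than" order on semi-Markov decision processes, which compares completion times rather than optimal values. Our criterion is an instance of the convolution order [11]. It is also the potential inequality that appears in Rost's theorem on stopping a Markov process with a prescribed distribution [12], although our proof does not use that theorem. Peng and Cheng [13] transfer Bellman inequalities through convolution quotients in a different setting, sequential experiment design.

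The distributions that solve our problem have appeared before, as the interval lengths in the "paste-all" model of coalescing droplets [14]. Faggionato *et al.* [15] analyse this model using the logarithmic transform that we employ in Section 5.2. Our contribution is the extremal property of these distributions and its meaning for control. Our treatment of dependent skips is related to the stick-breaking problem of de Bruijn and Erdős [16], whose solution Ramshaw [17] showed to be optimal under a wide class of measures. The construction we use there is power-of-two rounding with a logarithmic offset, known from inventory theory [18], where the square root of the same constant arises.

## 3 Problem Definition

We first fix notation, and then state a comparison problem and a design problem.

### 3.1 Background: MDPs

An MDP $M = (S, A, R, T, \gamma)$ has finite sets of states and actions, and a discount factor $\gamma \in (0,1)$. For $a \in A$, we write $R^a$ for the vector of expected rewards and $T^a$ for the transition matrix. The optimal value and action value functions are $V^\star_M$ and $Q^\star_M$. Inequalities between vectors are componentwise.

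Following [1], let $Q^\star_M(s, a^2)$ be the value of taking $a$ twice from $s$ and then acting optimally. Put
$$\delta_M(s,a) = Q^\star_M(s,a) - Q^\star_M(s,a^2).$$
The *price of inertia* is $\Delta_M = \max_{s,a} \delta_M(s,a)$.

### 3.2 Random frame-skipping

A *skip law* $\mu$ is the distribution of a positive integer $\tau$ with finite mean $m_\mu$. Time $0$ is a sensing step. At each sensing step, the agent observes the state and picks an action. A fresh, independent $\tau \sim \mu$ is then drawn, and the action is repeated $\tau$ times. Define
$$\mu(z) = \mathbb{E}[z^\tau], \qquad g_\mu(z) = \sum_{n \ge 0} \mathbb{P}(\tau > n)\, z^n = \frac{1 - \mu(z)}{1 - z}.$$

As with a fixed skip, the agent faces an induced MDP $M_\mu$ on the same states. Its discount factor is $\mu(\gamma)$, and its backup for action $a$ is
$$B^a_\mu V = g_\mu(\gamma T^a) R^a + \mu(\gamma T^a) V.$$
By standard arguments [19], $V^\star_{M_\mu}$ is optimal even among history-dependent policies, and any $V$ satisfying $V \ge B^a_\mu V$ for all $a$ satisfies $V \ge V^\star_{M_\mu}$. Since $1 - \mu(z) = g_\mu(z)(1-z)$, we have
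$$V - B^a_\mu V = g_\mu(\gamma T^a)\,(V - R^a - \gamma T^a V). \tag{1}$$

The *age* $X_\mu$ is a random variable with $\mathbb{P}(X_\mu = n) = \mathbb{P}(\tau > n)/m_\mu$ for $n \ge 0$. It describes, in the long run, the time elapsed since the latest sensing step. Its generating function is $g_\mu/m_\mu$. We define the *overhead* of $\mu$ as
$$\omega(\mu) = \frac{\mathbb{E}[\tau^2]}{m_\mu^2} = \frac{2\,\mathbb{E}[X_\mu] + 1}{m_\mu}. \tag{2}$$
The overhead is at least $1$, with equality only for fixed skips.

**Comparison problem.** Say that $\mu$ *dominates* $\nu$, written $\mu \succeq \nu$, if $V^\star_{M_\mu} \ge V^\star_{M_\nu}$ for every MDP $M$. For which pairs does this hold?

**Design problem.** A *dial* is a family of skip laws $(\mu_m)$, indexed by real $m \ge 1$, in which $\mu_m$ has mean $m$. It is *monotone* if $\mu_m \succeq \mu_{m'}$ whenever $m \le m'$. Which monotone dial has the least overhead?

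## 4 Comparison of Skip Laws

### 4.1 A criterion for dominance

We show that $\mu$ dominates $\nu$ precisely when the age under $\nu$ is the age under $\mu$ plus an independent delay.

**Theorem 1.** *For skip laws $\mu$ and $\nu$, the following are equivalent.*

*(a) $\mu \succeq \nu$.*

*(b) Every coefficient $p_n$ of the power series*
$$p(z) = \frac{g_\nu(z)}{g_\mu(z)} = \frac{1 - \nu(z)}{1 - \mu(z)}$$
*is non-negative.*

*(c) $X_\nu$ is distributed as $X_\mu + Z$ for some non-negative integer random variable $Z$ independent of $X_\mu$.*

*Proof.* Under (b), the coefficients of $p$ sum to $m_\nu/m_\mu$, and $(m_\mu/m_\nu)\,p$ is the generating function of the required $Z$. Under (c), $p(z) = (m_\nu/m_\mu)\,\mathbb{E}[z^Z]$. Hence (b) and (c) are equivalent.

Assume (b), fix $M$, and let $V = V^\star_{M_\mu}$. The matrix $p(\gamma T^a)$ has non-negative entries, so (1) gives
$$V - B^a_\nu V = p(\gamma T^a)\,(V - B^a_\mu V) \ge 0$$
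for every $a$. Therefore $V \ge V^\star_{M_\nu}$, which is (a).

Now assume (a). We have $p_0 = 1$, so fix $n \ge 1$. Let $0 = \sigma_0 < \sigma_1 < \cdots$ be the sensing steps under $\mu$. Let $u_t$ be the probability that $t$ is one of them, with $u_t = 0$ for $t < 0$. Then $\sum_t u_t z^t = 1/(1 - \mu(z))$. Put $f(t) = u_{n-t}$ for $t \ge 0$. Comparing coefficients, we obtain
$$\mathbb{E}_{\tau \sim \mu}[f(t + \tau)] = f(t) - \mathbf{1}\{t = n\}, \qquad \mathbb{E}_{\tau \sim \nu}[f(\tau)] = u_n - p_n. \tag{3}$$
By the first identity, $(f(\sigma_k))_{k \ge 0}$ is a non-negative supermartingale. Thus every stopping time $K$ satisfies
$$\mathbb{E}[f(\sigma_K)] \le f(0) = u_n, \tag{4}$$
where $f(\sigma_K)$ is read as $0$ if $K = \infty$.

Consider a deterministic task with states $0, 1, \dots, n$, and an absorbing state that gives no reward. The action *wait* gives no reward, and leads from $t$ to $t+1$ (from $n$, to absorption). The action *stop* gives reward $\gamma^{-t} f(t)$ in state $t$, and leads to absorption. An agent starting from state $0$ can first play *stop* only at a sensing step, so by (4) its value under $\mu$ is at most $u_n$. Under $\nu$, waiting for one skip and then stopping earns $u_n - p_n$. Dominance therefore implies $p_n \ge 0$. $\square$

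The proof shows that the order is unchanged if we fix $\gamma$ and consider only deterministic tasks with two actions. If $\gamma$ may approach $1$, even one slightly negative coefficient has a drastic consequence. The next result is proved in Appendix A.

**Proposition 2.** *Suppose $\mu$ does not dominate $\nu$, and let $\epsilon > 0$. There is a deterministic two-action MDP $M$, with all returns in $[0,1]$, and a state $s$ such that $V^\star_{M_\mu}(s) \le \epsilon$ and $V^\star_{M_\nu}(s) \ge 1 - \epsilon$.*

### 4.2 Fixed, geometric, and bounded skips

Theorem 1 is easy to apply to the skip laws used in practice.

**Corollary 3.**

*(i) The fixed skip $d$ dominates $\nu$ if and only if $\nu$ is supported on multiples of $d$.*

*(ii) The geometric law with mean $m$ dominates $\nu$ if and only if $\mathbb{P}_\nu(\tau = n) \le \mathbb{P}_\nu(\tau \ge n)/m$ for all $n \ge 1$.*

*(iii) If $\tau$ is bounded and not identically $1$, then the law of $\tau$ does not dominate the law of $\tau + 1$.*

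*Proof.* In (i), $p_n = \mathbf{1}\{d \text{ divides } n\} - \mathbb{P}_\nu(\tau \le n,\ \tau \equiv n \bmod d)$.

In (ii), $p(z) = (1 - (1 - 1/m)z)\,g_\nu(z)$, so $p_n = \mathbb{P}_\nu(\tau \ge n)/m - \mathbb{P}_\nu(\tau = n)$ for $n \ge 1$.

In (iii), $g_\nu = 1 + z g_\mu$, so $p = z + 1/g_\mu$. Here $g_\mu$ is a non-constant polynomial with positive coefficients. Hence $p$ has a finite radius of convergence, but no singularity on the positive real axis. Pringsheim's theorem [20] states that a power series with non-negative coefficients and finite radius of convergence is singular at that radius. So $p$ has a negative coefficient. $\square$

By (iii), a little noise does not remove the anomaly. On some task, skips drawn uniformly from $\{3,4,5\}$ almost always succeed, while skips drawn uniformly from $\{2,3,4\}$ almost always fail. By (ii), the geometric laws do form a monotone dial. Their overhead is $2 - 1/m$, which we now set out to improve.

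## 5 Design of Monotone Dials

### 5.1 Overhead and the price of inertia

We begin by showing what the overhead costs in value. Given $M$ and $\epsilon \in (0,1]$, let $M^\epsilon$ be the same task run at $\epsilon$ times the speed. It has rewards $\epsilon R$, discount factor $\gamma_\epsilon = 1 - \epsilon(1-\gamma)$, and transitions given by $\gamma_\epsilon T^a_\epsilon = (1-\epsilon) I + \epsilon \gamma T^a$. Its optimal value function is still $V^\star_M$. Define
$$\chi_M(s) = \min_{\pi}\ \mathbb{E}^\pi\Big[\sum_{t \ge 0} \gamma^t\, \delta_M(s_t, a_t) \,\Big|\, s_0 = s\Big] \le \frac{\Delta_M}{1 - \gamma},$$
where $\pi$ ranges over the deterministic optimal policies of $M$.

**Proposition 4.** *For every MDP $M$, state $s$, and skip law $\mu$ with finite variance, as $\epsilon \to 0$,*
$$V^\star_{M^\epsilon}(s) - V^\star_{(M^\epsilon)_\mu}(s) = \epsilon\, \chi_M(s)\, \mathbb{E}[X_\mu] + o(\epsilon).$$

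The proof is in Appendix B. To first order, the deficit is the product of a property of the task and the mean age. By (2), replacing a fixed skip $m > 1$ with a random skip of the same mean multiplies this term by $(m\,\omega(\mu) - 1)/(m-1)$. For large $m$, this factor is close to $\omega(\mu)$.

### 5.2 Structure of monotone dials

Monotonicity takes a simple form in logarithmic coordinates. For a skip law $\mu$, define $\kappa_n(\mu)$ by
$$\ln g_\mu(z) = \sum_{n \ge 1} \kappa_n(\mu)\, \frac{z^n}{n}, \qquad |z| < 1.$$

**Lemma 5.** *Every skip law satisfies $\kappa_n(\mu) \le 1$ for all $n$. A dial $(\mu_m)$ is monotone if and only if $\kappa_n(\mu_m)$ is non-decreasing in $m$ for every $n$. In that case,*
$$0 \le \kappa_n(\mu_m) \le 1 \quad \text{and} \quad \sum_{n \ge 1} \frac{\kappa_n(\mu_m)}{n} = \ln m. \tag{5}$$

*Proof.* The first claim follows from
$$\ln g_\mu(z) = \sum_{n \ge 1} \frac{z^n}{n} - \sum_{j \ge 1} \frac{\mu(z)^j}{j},$$
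since the second sum has non-negative coefficients.

Fix $m < m'$. If every $\kappa_n$ is non-decreasing, then $g_{\mu_{m'}}/g_{\mu_m}$ is the exponential of a series with non-negative coefficients. Theorem 1 then gives $\mu_m \succeq \mu_{m'}$.

Conversely, suppose the dial is monotone. Take $N$ large enough that $\epsilon = (m'/m)^{1/N} - 1 \le 1/2$, and let $m_i = m(1+\epsilon)^i$ for $0 \le i \le N$. By Theorem 1,
$$g_{\mu_{m_{i+1}}}/g_{\mu_{m_i}} = 1 + q_i,$$
where $q_i$ has no constant term and has non-negative coefficients summing to $\epsilon$. Every coefficient of $q_i^j$ lies in $[0, \epsilon^j]$. Hence every coefficient of $\ln(1 + q_i)$ is at least $-\sum_{j \ge 2} \epsilon^j/j \ge -\epsilon^2$. Summing over $i$,
$$\frac{\kappa_n(\mu_{m'}) - \kappa_n(\mu_m)}{n} \ge -N\epsilon^2.$$
Since $\epsilon = O(1/N)$, the right side tends to $0$ as $N \to \infty$.

Finally, $\mu_1$ is the fixed skip $1$, for which every $\kappa_n$ is $0$. So $\kappa_n(\mu_m) \ge 0$, and letting $z \uparrow 1$ gives the sum in (5). $\square$

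### 5.3 The optimal dial

By (5), a monotone dial must distribute a mass of $\ln m$ over the positive integers, placing at most $1/n$ on $n$. The natural candidate fills the smallest integers first. Let $H_k = \sum_{n=1}^k 1/n$, with $H_0 = 0$. For $m \ge 1$, there is a unique integer $k \ge 1$ and a unique $\theta \in [0,1)$ such that
$$\ln m = H_{k-1} + \theta/k.$$
Set $\kappa^\star_n = 1$ for $n < k$, $\kappa^\star_k = \theta$, and $\kappa^\star_n = 0$ for $n > k$. Define $b_n$ by
$$\sum_{n \ge 0} b_n z^n = \exp\Big(\sum_{n=1}^{k-1} \frac{z^n}{n} + \theta\, \frac{z^k}{k}\Big), \tag{6}$$
with $b_n = 0$ for $n < 0$. We must check that this candidate is a skip law.

**Lemma 6.** *There is a skip law $\mu^\star_m$ with mean $m$ such that $\mathbb{P}(\tau > n) = b_n$ for all $n \ge 0$.*

*Proof.* From (6), $b_0 = 1$, $b_n \ge 0$, and $\sum_n b_n = m$. It remains to show that $(b_n)_{n \ge 0}$ is non-increasing. Differentiating (6) gives
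$$n\, b_n = \sum_{j \ge 1} \kappa^\star_j\, b_{n-j}. \tag{7}$$
Put $\kappa^\star_0 = 1$. For $n \ge 1$, apply (7) to $n - 1$ and add $b_{n-1}$ to get $n\, b_{n-1} = \sum_{j \ge 1} \kappa^\star_{j-1} b_{n-j}$. Subtracting (7),
$$n\,(b_{n-1} - b_n) = (1 - \theta)\, b_{n-k} + \theta\, b_{n-k-1} \ge 0. \qquad \square$$

When $\theta = 0$, $b_n$ is the probability that a uniformly random permutation of $n$ objects has no cycle of length $k$ or more. This probability has Dickman's function as its scaling limit [21], so we call $(\mu^\star_m)$ the *Dickman dial*. Our main result is that it is optimal for all means and all convex costs at once.

**Theorem 7.** *The Dickman dial is monotone. If $(\mu_m)$ is any monotone dial, then for every $m \ge 1$ and every convex function $\varphi$ on the positive integers,*
$$\mathbb{E}_{\tau \sim \mu_m}[\varphi(\tau)] \ge \mathbb{E}_{\tau \sim \mu^\star_m}[\varphi(\tau)].$$
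*In particular,*
$$\omega(\mu_m) \ge \omega(\mu^\star_m) = \frac{2k - 1 + 2\theta}{m},$$
*with equality only if $\mu_m = \mu^\star_m$. As $m \to \infty$, $\omega(\mu^\star_m) \to 2e^{-\gamma_{\mathrm E}} = 1.1229\ldots$*

*Proof.* Each $\kappa^\star_n$ is non-decreasing in $m$, so the Dickman dial is monotone by Lemma 5.

The comparison is trivial for $m = 1$. Fix $m > 1$, write $\kappa_n = \kappa_n(\mu_m)$, and let $X$ and $X^\star$ be the ages under $\mu_m$ and $\mu^\star_m$. By (5),
$$\mathbb{E}[z^X] = \exp\Big(\sum_{n \ge 1} \frac{\kappa_n}{n}\,(z^n - 1)\Big).$$
Thus $X$ is the sum of a $\mathrm{Poisson}(\ln m)$ number of independent jumps, each equal to $n$ with probability $\kappa_n/(n \ln m)$. The same holds for $X^\star$, with $\kappa^\star_n$ in place of $\kappa_n$. Again by (5), for every $N$,
$$\sum_{n \le N} \frac{\kappa_n}{n} \le \min(H_N, \ln m) = \sum_{n \le N} \frac{\kappa^\star_n}{n}.$$
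Hence a jump of $X$ is stochastically at least as large as a jump of $X^\star$. Using the same number of jumps and coupling them in pairs, we may arrange that $X \ge X^\star$.

For integers $t \ge 0$, it follows that
$$\mathbb{E}_{\mu_m}[(\tau - t)^+] = m\,\mathbb{P}(X \ge t) \ge m\,\mathbb{P}(X^\star \ge t) = \mathbb{E}_{\mu^\star_m}[(\tau - t)^+].$$
A convex function on the positive integers is an affine function plus a non-negative combination of the functions $n \mapsto (n-t)^+$. Since both laws have mean $m$, the inequality for $\varphi$ follows.

Next, $\mathbb{E}[X^\star] = \sum_{n \ge 1} \kappa^\star_n = k - 1 + \theta$, and (2) gives the stated overhead. If the two overheads are equal, then $\mathbb{E}[X] = \mathbb{E}[X^\star]$. So $X = X^\star$ almost surely under the coupling, whence $\mu_m = \mu^\star_m$. Finally, $H_{k-1} \le \ln m < H_k$ implies $m/k \to e^{\gamma_{\mathrm E}}$. $\square$

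Table 1 compares mean ages. By Proposition 4, these are proportional to the first-order deficits on slowly changing tasks.

| Mean skip $m$ | 2 | 4 | 8 | 32 | 180 |
|---|---|---|---|---|---|
| Fixed (not monotone) | 0.5 | 1.5 | 3.5 | 15.5 | 89.5 |
| Dickman (monotone) | 0.69 | 1.77 | 3.98 | 17.47 | 100.56 |
| Geometric (monotone) | 1 | 3 | 7 | 31 | 179 |

*Table 1: Mean age, from the formulas $(m-1)/2$, $k - 1 + \theta$, and $m - 1$.*

The Dickman dial can be tabulated directly from (7). For $m = 4$, it skips $2, 3, 4, 5, 6$ steps with approximate probabilities $0.114, 0.333, 0.244, 0.162, 0.083$, and more steps with probability $0.064$. In general its skips are never shorter than $k$. Long skips are rare: (7) gives $b_{jk} \le b_{(j-1)k}/j$, and so $\mathbb{P}(\tau > jk) \le 1/j!$.

The dial is also optimal for the other side of the trade-off in [1]. Taking $\varphi(n) = \gamma^n$ in Theorem 7 shows that, among monotone dials, it has the shortest effective horizon $1/(1 - \mu_m(\gamma))$ for every $m$ and $\gamma$.

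## 6 Variations

Theorem 7 assumes a continuum of settings and independent skips. We now examine what is gained by dropping each assumption.

### 6.1 Dials with discrete settings

In practice one might use only the means $1, 2, 3, \dots$, or an even sparser sequence. Lemma 5 then no longer applies. Indeed, the fixed skips $1, 2, 4, 8, \dots$ are monotone and have overhead $1$. To describe the cases in between, define for $r > 1$
$$\Omega(r) = \frac{2}{\sqrt r}\, \exp\Big(\int_0^1 \ln \ln \frac{r - 1}{r^u - 1}\, du\Big),$$
and let $\Omega(1)$ be its limit as $r \downarrow 1$.

**Theorem 8.** *The function $\Omega$ is continuous and strictly decreasing, with $\Omega(1) = 2e^{-\gamma_{\mathrm E}}$ and $\Omega(2) = 1$. Let $\nu_1 \succeq \nu_2 \succeq \cdots$ be skip laws whose means $m_j$ increase strictly to infinity, and suppose $r = \limsup_j m_{j+1}/m_j$ is finite. Then*
$$\limsup_{j \to \infty} \omega(\nu_j) \ge \Omega(r).$$

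The proof is in Appendix C. For integer means we have $r = 1$, so the Dickman dial remains asymptotically optimal. For every $r < 2$, the overhead cannot tend to $1$, so doubling is the finest spacing at which monotonicity is free. The bound is thus attained at $r = 1$ and $r = 2$. We do not claim that it is sharp in between.

### 6.2 Dependent skips

Independent skips keep the induced problem a stationary MDP on $S$, so that standard algorithms apply to it. More generally, let a *schedule* be any random set $D \subseteq \{0, 1, 2, \dots\}$ of sensing steps, with $0 \in D$. It is drawn independently of the task and is known to the agent. Its value on a task is the expectation of the optimal value given $D$. Dominance and monotonicity are defined as before.

A schedule cuts $\{0, \dots, N-1\}$ into blocks, each beginning at a sensing step. Let their lengths be $x_1, \dots, x_K$. We say that the schedule has mean $m$ and overhead $\omega$ if, as $N \to \infty$,
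$$\frac{\mathbb{E}[K]}{N} \to \frac1m \qquad \text{and} \qquad \frac{\mathbb{E}[\sum_i x_i^2]}{N} \to m\,\omega.$$
For independent skips with finite variance, these quantities agree with our earlier definitions.

**Theorem 9.** *Let $D_1 \succeq D_2 \succeq \cdots$ be schedules, where $D_m$ has mean $m$ and overhead $\omega_m$. Then*
$$\limsup_{m \to \infty} \omega_m \ge \frac{1}{2 \ln^2 2} = 1.0406\ldots$$
*There is a monotone family of schedules, one for each real mean $m \ge 1$, whose overhead converges to this constant.*

The proof is in Appendix D. Dependence lowers the price of monotonicity from about 12% to about 4%, but no state-independent scheme can remove it.

## 7 Conclusion

We have asked what it takes for more frequent sensing to be at least as good on every task. For two skip laws, the answer is that their ages must differ by an independent delay. For a whole range of frame-skips, randomness is unavoidable, and the Dickman dial uses the least. Along this dial, the largest mean skip whose optimal value meets a given target can be located by bisection on any task.

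Our results concern optimal values, and we have not examined how the Dickman dial affects particular learning algorithms. The exact price for spacings $1 < r < 2$ in Theorem 8 also remains open.

## A Proof of Proposition 2

By Theorem 1, there is an $n \ge 1$ with $\eta = -p_n > 0$. Take $u_n$ and $f$ from the proof of that theorem. The function $f$ has values in $[0,1]$ and vanishes beyond $n$.

Split the agent's sequence of actions into maximal runs of the same action, with lengths $L_1, L_2, \dots$. Fix $N$. The state of our task records the previous action and the lengths of the runs so far, each capped at $n+1$. On the first step of run $N + 1$, the task moves to an absorbing state, paying reward $1$ if
$$\frac1N \sum_{i=1}^N f(L_i) \ge u_n + \frac{\eta}{2}.$$
All other rewards are $0$. This task is finite and deterministic. Let $s$ be its initial state.

Under $\mu$, every run begins at a sensing step, and can end only at a later one. Set $f(L_i) = 0$ if run $i$ never begins or never ends. For any policy, (4) shows that the expectation of $f(L_i)$, given the history at the start of run $i$, is at most $u_n$. By the Azuma–Hoeffding inequality, the reward is paid with probability at most $e^{-N\eta^2/2}$.

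Under $\nu$, let the agent switch actions at every sensing step. The $f(L_i)$ are then independent, with mean $u_n + \eta$ by (3). So the reward is missed with probability at most $e^{-N\eta^2/2}$. Run $N+1$ begins at time $L_1 + \dots + L_N$, whose expected discount is $\nu(\gamma)^N$. Therefore
$$V^\star_{M_\mu}(s) \le e^{-N\eta^2/2}, \qquad V^\star_{M_\nu}(s) \ge \nu(\gamma)^N - e^{-N\eta^2/2}.$$
Choose $N$ large, and then $\gamma$ close to $1$. $\square$

## B Proof of Proposition 4

Write $X = X_\mu$, and let
$$C^a = I - \gamma T^a, \qquad e^a = C^a V^\star_M - R^a = V^\star_M - Q^\star_M(\cdot, a).$$
In $M^\epsilon$, the discounted transition matrix is $I - \epsilon C^a$, and the one-step Bellman residual of a vector $V$ is $\epsilon\,(C^a V - R^a)$. This confirms that $V^\star_{M^\epsilon} = V^\star_M$.

Since $\lVert (I - \epsilon C^a)^n - I \rVert_\infty \le 2n\epsilon$ and $\mathbb{E}[X] < \infty$, dominated convergence gives
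$$G^a_\epsilon := \frac{g_\mu(I - \epsilon C^a)}{m_\mu} = \mathbb{E}\big[(I - \epsilon C^a)^X\big] = I - \epsilon\, \mathbb{E}[X]\, C^a + o(\epsilon).$$

For a deterministic policy $\pi$, let $W^\pi_\epsilon = V^\star_M - V^\pi_{(M^\epsilon)_\mu}$. Applying (1) to $M^\epsilon$, the Bellman equations of $\pi$ become
$$(G^a_\epsilon\, C^a\, W^\pi_\epsilon)(s) = (G^a_\epsilon\, e^a)(s) \qquad \text{for } s \in S,\ a = \pi(s). \tag{8}$$
As $\epsilon \to 0$, the matrix of this linear system tends to the invertible matrix $I - \gamma T^\pi$, where $T^\pi$ is the transition matrix of $\pi$ in $M$. Hence $W^\pi_\epsilon \to V^\star_M - V^\pi_M$. There are finitely many deterministic policies, so for small $\epsilon$ only those optimal for $M$ can be optimal for $(M^\epsilon)_\mu$.

If $\pi$ is optimal for $M$ and $a = \pi(s)$, then $e^a(s) = 0$. The right side of (8) is then
$$\epsilon\, \mathbb{E}[X]\, \gamma\, (T^a e^a)(s) + o(\epsilon) = \epsilon\, \mathbb{E}[X]\, \delta_M(s,a) + o(\epsilon).$$
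Consequently,
$$W^\pi_\epsilon = \epsilon\, \mathbb{E}[X]\, (I - \gamma T^\pi)^{-1} \delta_M(\cdot, \pi(\cdot)) + o(\epsilon).$$
Minimising over these policies completes the proof. $\square$

## C Proof of Theorem 8

**Properties of $\Omega$.** For $\ell > 0$ and $u \in (0,1)$, let
$$\phi_\ell(u) = \ln \frac{e^\ell - 1}{e^{\ell u} - 1}, \qquad \phi_0(u) = \ln \frac1u.$$
For $\ell \ge 0$, put $\beta(\ell) = \int_0^1 \ln\big(e^{-\ell/2} \phi_\ell(u)\big)\, du$, so that $\Omega(r) = 2e^{\beta(\ln r)}$. We have
$$e^{-\ell/2} \phi_\ell(u) = \int_u^1 \frac{\ell\, e^{-\ell/2}}{1 - e^{-\ell v}}\, dv = \int_u^1 e^{-\ell(1-v)/2}\, \frac{\ell}{2 \sinh(\ell v/2)}\, dv.$$
The integrand is strictly decreasing in $\ell$, and lies between $e^{-\ell/2}/v$ and $1/v$. Hence $\beta$ is finite, continuous, and strictly decreasing on $[0, \infty)$. The substitution $x = \phi_\ell(u)$ reduces the two stated values to classical integrals:
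$$\beta(0) = \int_0^\infty e^{-x} \ln x\, dx = -\gamma_{\mathrm E},$$
$$\beta(\ln 2) = -\frac{\ln 2}{2} + \frac{1}{\ln 2} \int_0^\infty \frac{\ln x}{e^x + 1}\, dx = -\ln 2.$$
The last integral equals $-\frac12 \ln^2 2$.

**Set-up.** We may assume that $\limsup_j \omega(\nu_j)$ is finite. Fix $w$ above it, and fix $r' > r$. Write
$$g_j = g_{\nu_j}, \qquad \alpha_j = \mathbb{E}[X_{\nu_j}], \qquad \ell_j = \ln(m_{j+1}/m_j).$$
After discarding finitely many laws, we have $m_1 > 1$, $\alpha_j \le w m_j/2$, and $\ell_j \le \ln r'$ for all $j$.

By Theorem 1, there are positive integer random variables $Y_j$ such that
$$g_{j+1}(z)/g_j(z) = 1 + (e^{\ell_j} - 1)\, \mathbb{E}[z^{Y_j}].$$
Let $y_j = \mathbb{E}[Y_j]$. Taking logarithmic derivatives as $z \uparrow 1$ gives $\alpha_{j+1} - \alpha_j = (1 - e^{-\ell_j})\, y_j$. Equivalently,
$$\frac{y_j}{m_{j+1}} = \frac{\alpha_{j+1} - \alpha_j}{m_{j+1} - m_j}. \tag{9}$$

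**An additive functional.** For a continuous function $\psi$ on $[0, \infty)$ that decreases strictly to $0$, define
$$\Lambda(\psi) = \int_0^{\psi(0)} \ln \psi^{-1}(v)\, dv = \int_0^\infty \big(\psi(x) - \psi(0)\, \mathbf{1}\{x < 1\}\big)\, \frac{dx}{x}.$$
The two forms agree by Fubini's theorem. They are finite for the functions below, which are Lipschitz and decay exponentially. The second form shows that $\Lambda$ is additive, and that it is monotone among functions with the same value at $0$.

Let $\Psi_j(x) = \ln g_j(e^{-x})$. Since $g_j(e^{-x}) \le 1/(1 - e^{-x}) \le 1 + 1/x$, we have $\Psi_j^{-1}(v) \le 1/(e^v - 1)$. Therefore
$$\Lambda(\Psi_j) \le -\int_0^{\ln m_j} \ln(e^v - 1)\, dv \le -\tfrac12 \ln^2 m_j + \tfrac{\pi^2}{6}. \tag{10}$$

On the other hand, Jensen's inequality gives
$$(\Psi_{j+1} - \Psi_j)(x) \ge \ln\big(1 + (e^{\ell_j} - 1)\, e^{-x y_j}\big),$$
with equality at $x = 0$. The inverse of the function on the right takes the value $\phi_{\ell_j}(u)/y_j$ at $v = \ell_j u$. Hence
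$$\Lambda(\Psi_{j+1}) - \Lambda(\Psi_j) \ge \ell_j \big(\beta(\ell_j) + \ell_j/2 - \ln y_j\big).$$
Add the identity $\frac12 \ln^2 m_{j+1} - \frac12 \ln^2 m_j = \ell_j (\ln m_{j+1} - \ell_j/2)$, sum over $j < J$, and apply (10) to $\Psi_J$. With $L = \ln(m_J/m_1)$, we obtain
$$\sum_{j < J} \ell_j \ln \frac{y_j}{m_{j+1}} \ge L\, \beta(\ln r') - c, \tag{11}$$
where $c$ does not depend on $J$.

**Completing the bound.** Let $\alpha(m)$ interpolate the points $(m_j, \alpha_j)$ linearly, so that $0 \le \alpha(m) \le wm/2$. By (9) and integration by parts,
$$\sum_{j < J} \ell_j\, \frac{y_j}{m_{j+1}} = \int_{m_1}^{m_J} \frac{\alpha'(m)}{m}\, dm \le \frac{\alpha_J}{m_J} + \int_{m_1}^{m_J} \frac{\alpha(m)}{m^2}\, dm \le \frac w2\,(1 + L).$$
The weights $\ell_j/L$ sum to $1$. By concavity of the logarithm, (11) therefore implies
$$\ln\Big(\frac w2 \cdot \frac{1 + L}{L}\Big) \ge \beta(\ln r') - \frac cL.$$
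Letting $J \to \infty$ gives $w \ge \Omega(r')$. Now let $r' \downarrow r$ and $w \downarrow \limsup_j \omega(\nu_j)$. $\square$

## D Proof of Theorem 9

We use two published results.

- **Strassen's theorem** [22]. Suppose random subsets $D, D'$ of a finite set satisfy $\mathbb{E}[F(D)] \ge \mathbb{E}[F(D')]$ for every $F$ that is non-decreasing under inclusion. Then they can be coupled so that $D' \subseteq D$.
- **Lin's inequality** [23]. For $t \in [0,1]$, we have $-t \ln t - (1-t)\ln(1-t) \le (2 \ln 2) \sqrt{t(1-t)}$.

**Dominance forces nesting.** Fix $N$ and a non-decreasing function $F$ on subsets of $\{1, \dots, N-1\}$. Consider a two-action task that records the set of times in $\{1, \dots, N-1\}$ at which the action differs from the preceding one. At time $N$, it pays $F$ of this set and terminates. Switching at every sensing step is optimal, so a schedule $D$ has value $\gamma^N \mathbb{E}[F(D \cap \{1, \dots, N-1\})]$. By Strassen's theorem, we may couple $D_m$ and $D_{m+1}$ so that $D_{m+1} \subseteq D_m$ within $\{0, \dots, N-1\}$.

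**Lower bound.** Let $\xi_m$ be the length of the block of $D_m$ that contains a uniformly random point of $\{0, \dots, N-1\}$. Define
$$n_m = \mathbb{E}[1/\xi_m], \qquad h_m = \mathbb{E}[\ln \xi_m], \qquad q_m = \mathbb{E}[\xi_m].$$
These are $1/N$ times the expectations of $K$, $\sum_i x_i \ln x_i$, and $\sum_i x_i^2$, respectively. By Jensen's inequality, $-\ln n_m \le h_m \le \ln q_m$.

Under the coupling, the blocks of $D_{m+1}$ arise from those of $D_m$ by successively merging adjacent blocks. Merging lengths $x$ and $y$ lowers $K$ by $1$ and raises $\sum_i x_i^2$ by $2xy$. By Lin's inequality, it raises $\sum_i x_i \ln x_i$ by at most $(2 \ln 2) \sqrt{xy}$. Applying the Cauchy–Schwarz inequality to the expected sum over merges,
$$h_{m+1} - h_m \le (\sqrt2 \ln 2)\, \sqrt{(n_m - n_{m+1})(q_{m+1} - q_m)}.$$

Suppose $\omega_m \le w$ for all $m \ge m_0$. Sum the last inequality over $m_0 \le m < J$, and let $N \to \infty$, so that $n_m \to 1/m$ and $q_m \to m\,\omega_m$. We get
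$$\begin{aligned}
\ln J - \ln(w m_0) &\le (\sqrt2 \ln 2) \sum_{m = m_0}^{J-1} \sqrt{\frac1m \Big(\omega_{m+1} - \omega_m + \frac{\omega_m}{m+1}\Big)} \\
&\le (\sqrt2 \ln 2)\, \sqrt{1 + \ln J}\ \sqrt{w + w \ln J},
\end{aligned}$$
again by Cauchy–Schwarz. Dividing by $\ln J$ and letting $J \to \infty$ gives $w \ge 1/(2\ln^2 2)$.

**Construction.** Draw $U$ uniformly from $[0,1]$. For $b \ge 1/2$, let $\lambda_b$ be the unique number of the form $2^{U + i}$, $i \in \mathbb{Z}$, in $[b, 2b)$. It has density $1/(x \ln 2)$ on this interval. Set
$$D^b = \{\lfloor j \lambda_b \rfloor : j = 0, 1, 2, \dots\}.$$
If $b \le b'$, then $\lambda_{b'}$ is an integer multiple of $\lambda_b$, so $D^{b'} \subseteq D^b$. An agent can ignore extra sensing steps, and hence $D^b$ dominates $D^{b'}$.

The sensing rate of $D^b$ is $1/m = \mathbb{E}[\min(1, 1/\lambda_b)]$. It decreases continuously from $1$ to $0$ as $b$ grows, so every mean $m \ge 1$ occurs. Given $U$, the gaps between sensing steps take at most two values, each within $1$ of $\lambda_b$, and these values have limiting frequencies. Thus the overhead exists. For $b \ge 1$,
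$$\frac1m = \mathbb{E}\Big[\frac{1}{\lambda_b}\Big] = \frac{1}{2b \ln 2}, \qquad m\,\omega = \mathbb{E}[\lambda_b] + O(1) = \frac{b}{\ln 2} + O(1).$$
Multiplying these expressions shows that $\omega \to 1/(2\ln^2 2)$ as $b \to \infty$. $\square$
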